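# An Abel–Ruffini theorem for maximum likelihood estimators of determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Shi gave an explicit maximum likelihood estimator for determinantal point processes whose kernel consists of two by two blocks. We show that no zero pattern with a larger irreducible block admits a formula in radicals. We then determine how far each pattern is from having one. If the pattern is a connected graph with at least three vertices, edge set $E$ and $c$ connected vertex subsets, the least degree of the auxiliary equations needed in a formula is $c^{\Theta(|E|)}$. For an unrestricted $N$ by $N$ kernel it is $2^{\Theta(N^3)}$. With probability tending to one, the same obstruction applies to the estimate from a single sample. For tridiagonal kernels we find the maximum likelihood degree exactly.

## 1 Introduction

Determinantal point processes (DPPs) go back to Macchi's description of fermions [Ma]. Through the work of Kulesza and Taskar [KT] they have become a standard model for diverse random subsets. Their kernel $L$ is usually fitted by maximum likelihood. Brunel, Moitra, Rigollet and Urschel [BMRU] proved that the estimator is consistent, and asymptotically normal at irreducible kernels. Hu and Shi [HS] studied its almost sure convergence and its rate of normal approximation. They also found that for a two by two kernel it is, for large samples,

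$$\hat L_{11}=\frac{\hat p_{1}}{\hat p_\emptyset},\qquad \hat L_{22}=\frac{\hat p_{2}}{\hat p_\emptyset},\qquad \hat L_{12}=\frac{\sqrt{\hat p_{1}\hat p_{2}-\hat p_\emptyset\hat p_{12}}}{\hat p_\emptyset},\tag{1.1}$$

where $\hat p_J$ is the frequency of the subset $J$. The formula applies block by block if the kernel is constrained to have two by two blocks. Hu and Shi suggested looking for larger kernels with an explicit estimator.

A block structure is a pattern of zeros, so we ask: *which zero patterns admit an explicit estimator, and what degree of auxiliary equations is needed for the others?*

Let $G$ be the graph on $[N]=\{1,\dots,N\}$ whose edge set $E$ lists the off-diagonal entries allowed to be nonzero. Let $\delta(G)$ be the least $D$ such that the estimator can be obtained from the frequencies by arithmetic, radicals, and roots of polynomials of degree at most $D$. Let $c(G)$ count the nonempty connected vertex sets. We prove four results.

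(i) The estimator has a formula in radicals if and only if every component of $G$ has at most two vertices (Theorem 3.3).

(ii) There is an absolute constant $\gamma>0$ such that every connected $G$ with $N\ge3$ satisfies
$$c(G)^{\gamma|E|}\le\delta(G)\le c(G)^{5|E|}$$
(Theorem 3.6). For example, any formula for an unrestricted kernel on 20 items must solve an equation of degree above $10^{140}$.

(iii) With probability tending to one, the algebraic numbers estimated from the sample themselves require degree $\delta(G)$ (Theorem 3.7). Thus formulas with case distinctions do not help.

(iv) The maximum likelihood degrees of tridiagonal kernels are $1,1,5,33,285,3017,\dots$, with an explicit generating function (Theorem 4.1).

The closest earlier work is by Friedman, Sturmfels and Zubkov [FSZ], who also derive (1.1). They study the maximum likelihood degree of the unrestricted model, which counts complex critical points. It is $13$ for $N=3$, and they give computational lower bounds for $N=4,5$. Friedman [Fr] found this degree for projection DPPs of rank two.

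Such counts bound $\delta$ only from above. Indeed, there is a statistical model of degree six that is solvable in radicals [HuSt, Example 2.7]; see also [HRS]. The NP-hardness theorem of [GJWX] concerns worst-case data and growing $N$, and excludes no formula for a given pattern. Esterov's Abel–Ruffini theorem [Es] requires generic coefficients, which likelihood equations do not have. Our $\delta$ comes from the classical notion of solvability by $k$-radicals [Kh]. Duff [Du] proposed a variant, the Galois width, as a complexity measure for estimation problems. It also charges for radicals, and the bounds in (ii) hold for it too.

Section 2 collects the algebraic tools. Section 3 treats general patterns, and Section 4 treats tridiagonal ones. Section 5 lists what remains open.

## 2 Preliminary

A random set $Z\subseteq[N]$ has law $\mathrm{DPP}(L)$, for a positive definite matrix $L$, if
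$$\mathbb P(Z=J)=\det L_J/\det(I+L).$$
Two kernels give the same law exactly when they differ by a *sign change* $L_{ij}\mapsto\eta_i\eta_jL_{ij}$ with $\eta\in\{\pm1\}^N$ [Ku, Theorem 4.1]. A kernel is *irreducible* if its nonzero off-diagonal entries form a connected graph on $[N]$.

**Definition 2.1.** Elements algebraic over a field $F$ of characteristic zero have a *formula of degree $D$ over $F$* if they lie in a field reached from $F$ in finitely many steps, each adjoining a radical or a root of a polynomial of degree at most $D$. A formula of degree one is a *formula in radicals*.

For a finite group $\Gamma$, let $\delta(\Gamma)$ be the least $D\ge1$ such that every nonabelian composition factor embeds in the symmetric group $\mathfrak S_D$. A *section* of $\Gamma$ is a quotient of a subgroup. The following facts are standard [Kh].

- Finitely many algebraic elements have a formula of degree $D$ if and only if $D\ge\delta(\Gamma)$, where $\Gamma$ is the Galois group of their normal closure.
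- Passing to a section does not increase $\delta$. Dividing by an abelian normal subgroup does not change it.
- If $\Gamma\subseteq\mathfrak S_\nu$, then $\delta(\Gamma)\le\nu$. Equality holds if $\nu\ge5$ and $\Gamma$ contains the alternating group $\mathfrak A_\nu$.

Our groups arise as follows. Let $f_1,\dots,f_r$ be rational functions on $\mathbb C^k$, and put $\Psi_s=\sum s_i\log f_i$. Let $X$ be a nonempty Zariski open set on which the $f_i$ are regular and nonzero and the forms $d\log f_i$ span the cotangent space. Then
$$\mathcal L=\{(y,s)\in X\times\mathbb C^r: d\Psi_s(y)=0\}$$
is a vector bundle over $X$. It is therefore irreducible of dimension $r$.

Suppose the Hessian of $\Psi_s$ is invertible at some point of $\mathcal L$. Then, over a dense Zariski open set $U\subseteq\mathbb C^r$, the variety $\mathcal L$ is a finite connected covering made of nondegenerate critical points. Its monodromy group $\Gamma$ is the Galois group of the critical points over $\mathbb C(s)$ [Ha].

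The part of $\mathcal L$ above a proper subvariety of $X$ has dimension less than $r$. So for generic $s$ all critical points avoid that subvariety, and *we may shrink $X$ without changing the number of sheets or the group*.

**Theorem 2.2** ([Huh]; [HuSt, Theorem 1.7]). *If $(f_1,\dots,f_r)$ embeds a smooth irreducible $k$-dimensional variety $Y$ as a closed subvariety of $(\mathbb C^*)^r$, then for generic $s$ the function $\Psi_s$ has $(-1)^k\chi(Y)$ critical points on $Y$, all nondegenerate.*

Degenerations of the exponents $s$ are used in [A+] to count critical points. We need the corresponding statement for groups.

**Lemma 2.3.** *Let $s=s(a,\varepsilon)$ be polynomial in $a$ and $\varepsilon^{\pm1}$, where $a$ ranges over a dense Zariski open subset $A$ of an affine space. Suppose that rescaling the unknowns and equations by powers of $\varepsilon$ turns $d\Psi_s=0$ into $\Theta(z,a,\varepsilon)=0$. Let $\mathcal Z\subset\mathbb C^k\times A$ be a finite covering of $A$ such that, for every $(z,a)\in\mathcal Z$:*

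- *$\Theta$ is holomorphic near $(z,a,0)$, vanishes at this point, and has invertible Jacobian in $z$ there;*
- *every $(z',\varepsilon)$ near $(z,0)$ with $\varepsilon\neq0$ represents a point of $X$.*

*Then the monodromy group of $\mathcal Z$ is a section of $\Gamma$.*

*Proof.* Take finitely many based loops in $A$ that generate this monodromy group. Their lifts are compact. For a fixed small $\varepsilon\ne0$, the implicit function theorem deforms the lifts to paths of nondegenerate critical points in $X$ above the loops $s(a,\varepsilon)$. The deformed paths induce the same permutations.

This persists under small perturbations of the loops and their common base point. The complement of $U$ has real codimension at least two, so we can perturb the loops into $U$. They then generate a subgroup of $\Gamma$ that preserves a set of sheets and acts on it as the monodromy group of $\mathcal Z$. ∎

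## 3 Maximum likelihood estimator with prescribed zeros

Let $\mathcal S_G^{++}$ be the set of positive definite matrices whose off-diagonal entries vanish outside $E$. Unless stated otherwise, $G$ is connected and the true kernel $L^\star\in\mathcal S_G^{++}$ is irreducible, with law $p^\star$. For a probability vector $p$ put
$$\Phi_p(L)=\sum_{J\subseteq[N]}p_J\log\det L_J-\log\det(I+L).$$
The estimator $\hat L_n$ maximizes $\Phi_{\hat p}$ over $\mathcal S_G^{++}$, where $\hat p$ is the empirical law of $n$ independent observations.

We use the coordinates $t_i=L_{ii}$ and $x_{ij}=L_{ij}/\sqrt{t_it_j}$, for $ij\in E$. Let $W$ be the symmetric matrix with unit diagonal, entries $x_e$ on the edges, and zeros elsewhere. Set
$$M_J=\det W_J,\qquad \Delta=\det(I+L)=\sum_J M_J\prod_{i\in J}t_i .$$
The minor $M_J$ factors over the components of the induced graph $G[J]$. Hence $\Phi_p$ is a member of the family
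$$\Psi_s(t,x)=\sum_i s_i\log t_i+\sum_C s_C\log M_C-s_0\log\Delta,\tag{3.1}$$
where $C$ runs over connected sets with at least two vertices. Namely, $s_0=1$, $s_i=\sum_{J\ni i}p_J$, and $s_C$ is the sum of the $p_J$ for which $C$ is a component of $G[J]$. The linear map $(p_J)_{J\ne\emptyset}\mapsto(s_i,s_C)$ is onto, as one sees by using only connected $J$.

Let $X_G$ be the set of complex $(t,x)$ at which all $t_i,M_C,\Delta$ are nonzero and the edges with $x_e\neq0$ form a connected graph on $[N]$.

**Lemma 3.1.** *The forms $d\log t_i$ and $d\log M_C$ span the cotangent space everywhere on $X_G$. For $p$ near $p^\star$, the maximizer of $\Phi_p$ exists and is unique up to sign changes. The maximizer near $L^\star$ is an analytic function $\hat L(p)$, and it is a nondegenerate critical point in $X_G$.*

*Proof.* Let $\xi$ be a tangent vector killed by all these forms. Its $t$-components vanish. We show $\xi_{ij}=0$ by induction on the distance from $i$ to $j$ in the graph $\{e:x_e\ne0\}$. Let $C$ be the vertex set of a shortest path. All other pairs in $C$ are closer, so
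$$0=dM_C(\xi)=\xi_{ij}\,\partial M_C/\partial x_{ij}.$$
The last derivative is $\pm2$ times the product of the $x_e$ along the path. Hence $\xi_{ij}=0$.

The Hessian of $\Phi_{p^\star}$ at $L^\star$ in direction $\xi$ is $-\operatorname{Var}(\partial_\xi\log\det L_Z)$. If it vanishes, every $\partial_\xi\log\det L_J$ equals its value $0$ at $J=\emptyset$, so $\xi=0$. So far we have followed [BMRU, Theorems 7 and 8]. The implicit function theorem now gives a unique critical point $\hat L(p)$ near $L^\star$.

Finally, suppose $p\to p^\star$ and $\Phi_p(L)\ge\Phi_p(L^\star)$. Then $\mathrm{KL}(p,\mathrm{DPP}(L))\le\mathrm{KL}(p,p^\star)\to0$, so the principal minors of $L$ tend to those of $L^\star$. Thus $L$ stays bounded, and its limit points are sign changes of $L^\star$. The maximum is therefore attained, and only at the sign changes of $\hat L(p)$. ∎

Write $\Gamma(G)$ for the monodromy group of (3.1), and put $\delta(G)=\delta(\Gamma(G))$. The critical equations are homogeneous in $s$. So setting $s_0=1$ and substituting the surjective linear map above does not change their Galois group. Also, $L$ and $(t,x)$ are obtained from each other by square roots. Consequently,
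$$\hat L(p)\text{ has a formula of degree }D\text{ over }\mathbb C(p)\iff D\ge\delta(G).\tag{3.2}$$
Neither the choice of $L^\star$ nor the size of the open set of data matters.

The $2^{N-1}$ sign changes act freely on the sheets and commute with monodromy. The number $\mu(G)$ of their orbits is the *maximum likelihood degree*. The group $\Gamma(G)$ permutes these orbits transitively. An element fixing every orbit acts on each by a sign change, so the kernel of this action is an abelian $2$-group. In particular,
$$\delta(G)\le\mu(G).\tag{3.3}$$

### 3.1 Formulas in radicals

**Lemma 3.2.** *If $H$ is a connected subgraph of the connected graph $G$, then $\delta(H)\le\delta(G)$.*

*Proof.* It suffices to treat the addition of one edge or one leaf. In both cases we apply Lemma 2.3, with the exponents of $H$ as the parameters $a$. New exponents are zero unless specified.

**Step 1: an edge $e$ between existing vertices.** Put $s_e=1/\varepsilon$ and multiply the equation of $x_e$ by $\varepsilon$. At $\varepsilon=0$ it becomes $-2x_e/(1-x_e^2)=0$, with the simple root $x_e=0$. At this root the other equations are those of $H$. The Jacobian is block triangular and invertible, and the solutions lie in $X_G$. Thus $\Gamma(H)$ is a section of $\Gamma(G)$.

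**Step 2: a new vertex $v$ and an edge $e=vi$.** With $\omega=x_e^2$, expansion along row $v$ gives
$$\Delta_G=\Delta_H\,\bigl(1+t_v(1-q\omega)\bigr),\qquad q=t_i\Delta_{H-i}/\Delta_H .$$
Take $s_0\ne0$, and put $t_v=\varepsilon\tau$, $s_v=\varepsilon s_0$ and $s_e=2\varepsilon s_0$. Up to a constant,
$$\Psi^G=\Psi^H+\varepsilon s_0\bigl[\log\tau+2\log(1-\omega)-\tau(1-q\omega)\bigr]+O(\varepsilon^2).$$
Divide the equations of $\tau$ and $x_e$ by $\varepsilon$. The limit system consists of the equations of $H$ and the critical equations of the bracket in $(\tau,x_e)$. For $q\notin\{0,1,2\}$, the bracket has the critical point
$$\tau=\frac1{q-1},\qquad\omega=\frac{2-q}{q}\ne0,$$
with Hessian determinant $-q^2/2$ in $(\tau,\omega)$.

The function $q$ depends nontrivially on $t$, whereas the minors $M_J$ do not depend on $t$. We can therefore shrink $X_H$ so that $q\notin\{0,1,2\}$ and all new minors $M_C=M_{C\setminus v}-\omega M_{C\setminus\{v,i\}}$ are nonzero. The choices $x_e=\pm\sqrt\omega$ then give a double cover of the covering for $H$. It satisfies Lemma 2.3, and its monodromy group maps onto $\Gamma(H)$. ∎

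**Theorem 3.3.** *Let $G$ be any graph, and let $L^\star$ be irreducible on each component. The maximum likelihood estimator has a formula in radicals if and only if every component of $G$ has at most two vertices.*

*Proof.* The log-likelihood is the sum of the log-likelihoods of the components, each evaluated at its marginal frequencies. Marginalization is a surjective linear map, so (3.2) applies to each component.

For one vertex the estimator is $\hat p_1/\hat p_\emptyset$. For two vertices it is (1.1), which reproduces the observed frequencies. A larger component contains the three-vertex path $P_3$ as a subgraph. Theorem 4.2, whose proof does not use the present theorem or its consequences, gives $\delta(P_3)=5$. Now apply Lemma 3.2. ∎

### 3.2 The least degree of a formula

Many critical points are not enough to make $\delta$ large, since the equations might be solvable one variable at a time. The next lemma shows that a very sparse coupling prevents this. We use Harris's method [Ha] of deducing multiple transitivity from irreducibility. We also use one consequence of the classification of finite simple groups: a finite $6$-transitive permutation group contains the alternating group [Ca].

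**Lemma 3.4.** *Let $d\ge1$ and let $\varphi$ be a nonconstant rational function. For each $0\le e\le d$, let $\beta_{e1},\dots,\beta_{em_e}$ be distinct numbers, with $m_e\ge6$. Consider*
$$\Psi(y)=\sum_{e=0}^d\sum_{i=1}^{m_e}\alpha_{ei}\log(y_e-\beta_{ei})+\sum_{e=1}^d\lambda_e\log\bigl(y_e-\varphi(y_0)\bigr).\tag{3.4}$$
*For generic $(\alpha,\lambda)$ it has $\nu\ge\prod_e(m_e-1)$ critical points, and its monodromy group contains $\mathfrak A_\nu$.*

*Proof.* Let $r$ be the total number of exponents.

**Step 1.** For $\lambda=0$ the equations separate. The numerator of $\sum_i\alpha_{ei}/(y_e-\beta_{ei})$ can be any polynomial of degree $m_e-1$. Choosing generic roots gives $\prod(m_e-1)$ nondegenerate critical points in $X$. They persist under perturbation, which proves the bound on $\nu$.

**Step 2.** We claim that, for generic exponents, distinct critical points differ in every coordinate. Ordered pairs $(y,y')$ of distinct critical points form a covering of $U$. Take one of its irreducible components, which has dimension $r$. Let $S$ be the set of indices with $y_e\equiv y'_e$ on it. Then $S\ne\{0,\dots,d\}$. Suppose $S\neq\emptyset$.

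The pairs in $X^2$ that agree exactly on $S$ form an irreducible variety of dimension $2(d+1)-|S|$. Over it impose the equations
$$\partial_e\Psi(y)=0\quad(0\le e\le d),\qquad \partial_e\Psi(y')=0\quad(e\notin S).$$
These are $2(d+1)-|S|$ linear conditions on the exponents. Since Cauchy matrices have full rank, they have full rank already in $\alpha$. They therefore define an irreducible vector bundle of total dimension $r$, on whose fibres $\lambda$ is unrestricted. By dimension, an open part of our component is dense in this bundle.

For $f\in S$, the difference $\partial_f\Psi(y)-\partial_f\Psi(y')$ must then vanish on the whole bundle. It is a linear form in $\lambda$ alone, so each of its coefficients vanishes identically.

Choose $e\ge1$ such that exactly one of $0,e$ belongs to $S$, and let $f$ be that one. The vanishing of the coefficient of $\lambda_e$ says that $\partial_f\log(y_e-\varphi(y_0))$ does not depend on the other variable. This contradicts
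$$\partial_0\partial_e\log\bigl(y_e-\varphi(y_0)\bigr)=\frac{\varphi'(y_0)}{(y_e-\varphi(y_0))^2}\not\equiv0.$$

**Step 3.** Consider six points of $X$ that differ pairwise in every coordinate. The $6(d+1)$ conditions that they all be critical are independent, again by the rank of Cauchy matrices. These conditions define an irreducible vector bundle. By Step 2, after shrinking $U$, the covering by ordered six-tuples of distinct critical points is a Zariski open subset of this bundle. It is therefore connected, so the monodromy group is $6$-transitive. ∎

We now locate (3.4) inside the likelihood of a DPP.

**Proposition 3.5.** *Suppose the connected graph $G$ contains:*

- *a tree $B$ with at least six vertices;*
- *a connected graph $H$ with $d\ge1$ edges that shares exactly one vertex $\rho$ with $B$;*
- *a vertex $l$ outside $B\cup H$ that is adjacent to a vertex $v$ of $B$.*

*If $m$ subtrees of $B$ contain $\rho$, then $\delta(G)\ge(m-1)^d$.*

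*Proof.* By Lemma 3.2 we may assume that $G$ consists of $B$, $H$ and the edge $vl$. Call the edges outside $B$ *free*.

**Step 1: fixing the entries on $B$.** Fix generic numbers $b_e$ for the edges of $B$. Let $k_i=1$ for $i\in B$ and $k_i=3$ otherwise. Put
$$t_i=\varepsilon^{k_i}\tau_i,\qquad s_0=1,\qquad s_i=\varepsilon^{k_i},\qquad s_C=\varepsilon^3\sigma_C,$$
and add $\varepsilon^2(1-b_e^2)$ to $s_e$ for each edge $e$ of $B$.

For $e=ij$ we have $\partial_{x_e}\log\Delta=t_it_j(-2x_e+O(\varepsilon))$. If $e$ is free, then $k_i+k_j\ge4$. Therefore
$$\begin{aligned}
\partial_{t_i}\Psi&=\tau_i^{-1}-1+O(\varepsilon),\\
\varepsilon^{-2}\partial_{x_e}\Psi&=2x_e\Bigl(\tau_i\tau_j-\frac{1-b_e^2}{1-x_e^2}\Bigr)+O(\varepsilon)&&(e=ij\text{ in }B),\\
\varepsilon^{-3}\partial_{x_e}\Psi&=\partial_{x_e}\sum_C\sigma_C\log M_C+O(\varepsilon)&&(e\text{ free}).
\end{aligned}$$
At $\varepsilon=0$, the first two lines do not involve the free variables and have the nondegenerate solution $\tau_i=1$, $x_e=b_e$. There remain the critical equations, in the free variables, of
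$$\sum_C\sigma_C\log M_C.\tag{3.5}$$

**Step 2: new coordinates.** For a connected set $J$ and $o\in J$, put $R_J^o=M_J/M_{J\setminus o}$. This rational function depends on $x_e$ exactly when $e$ is an edge of $G[J]$. To see the dependence, choose a path in $J$ that starts at $o$ and has last edge $e$, and set all other variables to zero. Then $R_J^o$ becomes a continued fraction
$$1-\cfrac{x_{e_1}^2}{1-\cfrac{x_{e_2}^2}{\ddots\;1-x_e^2}},$$
which depends on $x_e$. In particular, for fixed $o\in B$ and generic $b$, distinct subtrees $J\ni o$ of $B$ give distinct numbers $R^o_J(b)$.

List the vertices of $H$ as $\rho=v_0,v_1,\dots$ so that every initial segment is connected. For an edge $e=v_iv_j$ with $i<j$, set
$$C_e=\{v_0,\dots,v_i,v_j\},\qquad y_e=R^\rho_{C_e}.$$
Order these edges lexicographically by $(j,i)$. Then $y_e$ depends on $x_e$ and on no later variable. Finally set $y_0=x_{vl}^2$. The map from the $d+1$ free variables to $y$ has a triangular Jacobian with nonzero diagonal, so it is dominant.

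**Step 3: reduction to (3.4).** Taking Schur complements gives
$$\begin{aligned}
M_{J\cup C_e}&=M_{J\setminus\rho}\,M_{C_e\setminus\rho}\,(y_e-1+R_J^\rho)&&(J\ni\rho\text{ a subtree of }B\cup l),\\
M_{J\cup l}&=M_{J\setminus v}\,(R_J^v-y_0)&&(J\ni v\text{ a subtree of }B).
\end{aligned}$$
Every $\log M_J$ is a sum of terms $\log M_C$ with $C$ connected. So, up to constants, the logarithms of the last factors belong to the linear family (3.5).

For $J\subseteq B$, the first identity supplies $m$ distinct numbers $\beta_{ei}$ for each edge of $H$. For $J=B\cup l$, it supplies the coupling term with $\varphi(y_0)=1-R^\rho_{B\cup l}$. This function is nonconstant for generic $b$, by Step 2. The second identity supplies distinct numbers $\beta_{0i}$. Each of these lists has at least six members, since every vertex of $B$ lies in at least six subtrees. Thus a suitable linear substitution $\sigma=\sigma(\alpha,\lambda)$ turns (3.5) into (3.4).

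No $M_C$ vanishes identically in the free variables, since its value when they are zero is $M_{C\cap B}(b)\ne0$. Hence, over a dense Zariski open set of $y$, the map of Step 2 is a finite unramified covering on which all $x_e$ and $M_C$ are nonzero. Lifting the critical points of (3.4) gives a covering that satisfies Lemma 2.3. Its monodromy group maps onto that of (3.4). Lemma 3.4 now gives $\delta(G)\ge\nu\ge(m-1)^d$. ∎

**Theorem 3.6.** *There is an absolute constant $\gamma>0$ such that every connected graph with $N\ge3$ satisfies*
$$c(G)^{\gamma|E|}\le\delta(G)\le\mu(G)\le c(G)^{5|E|}.$$
*For the complete graph $K_N$, that is, for the unrestricted estimator,*
$$\tfrac{2}{27}N^3-O(N^2)\le\log_2\delta(K_N)\le\tfrac12N^3+O(N^2\log N).$$

*Proof.* Write $c=c(G)$.

**Step 1: upper bounds.** After clearing denominators, the $N+|E|$ critical equations of (3.1) have degree at most $N(c+2)$. Bézout's bound for isolated solutions gives
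$$\mu(G)\le\bigl(N(c+2)\bigr)^{N+|E|}.$$
Counting paths in a spanning tree shows that $c\ge N(N+1)/2\ge2N$, so $N(c+2)\le c^2$. Also $N+|E|\le\frac52|E|$. Together with (3.3) and $c(K_N)=2^N-1$, this proves both upper bounds.

**Step 2: the complete graph.** In Proposition 3.5, let $B$ be a star with centre $\rho$ and $k$ leaves, and let $H=K_{N-k-1}$. Then
$$\delta(K_N)\ge(2^k-1)^{\binom{N-k-1}{2}}\qquad(5\le k\le N-3).$$
The choice $k=\lfloor N/3\rfloor$ gives the stated bound. For $N=20$ it gives $63^{78}>10^{140}$.

**Step 3: a spanning tree with many subtrees.** Let $\kappa$ be the maximum of $c(T)$ over spanning trees $T$ of $G$. We claim that
$$c\le\kappa^{15}.\tag{3.6}$$
We use a familiar exchange argument for trees with many leaves; compare [KW].

Let $T$ be a spanning tree with the largest possible number $\ell$ of leaves. Deleting arbitrary sets of leaves shows that $\kappa\ge2^\ell$. At most $2\ell-2$ vertices have degree other than two in $T$, and they cut $T$ into at most $2\ell-3$ paths. Mark every vertex within $T$-distance two of one of these vertices. At most $10\ell$ vertices are marked.

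An unmarked vertex $w$ has degree two in $G$. Otherwise take a non-tree edge $wz$, and let $w,w',w'',\dots$ be the tree path to $z$. Replace $w'w''$ by $wz$, so that $w'$ becomes a leaf. If $z=w''$, no leaf is lost. If $z\ne w''$, then $w''$ also becomes a leaf and only $z$ can be lost. Both cases contradict the choice of $T$.

The unmarked vertices thus form at most $2\ell$ paths, which we call *threads*. At most $\kappa$ connected sets contain no marked vertex. To any other connected set $J$, associate the union $A$ of its marked vertices and of the threads it contains entirely. There are at most $2^{12\ell}$ possibilities for $A$. The set $J\setminus A$ consists of dangling end segments of other threads, so $A$ is connected.

Suppose the other threads adjacent to $A$ have $n_1,n_2,\dots$ vertices. Then at most $\prod(n_i+1)^2$ sets $J$ correspond to $A$. On the other hand, take a spanning tree of $G[A]$, attach each of these threads by one end, and extend to a spanning tree of $G$. This shows $\prod(n_i+1)\le\kappa$. Hence $c\le\kappa+2^{12\ell}\kappa^2\le\kappa^{15}$.

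**Step 4: separating subtrees from edges.** Assume $N>8$, and now let $T$ be a rooted spanning tree with $c(T)=\kappa$. Weigh each vertex by its degree in $G$, so that the total weight is $2|E|$.

Repeatedly select a lowest vertex whose remaining subtree weighs more than $|E|/4$, and remove that subtree. This happens at most seven times. Let $S$ consist of the selected vertices and the root. Then $|S|\le8$. Each component of $T-S$ weighs at most $|E|/4$ and has a parent in $S$.

Start with these components as groups. Merge two groups with the same parent whenever both weigh at most $|E|/4$. In the end at most seven groups weigh more than $|E|/4$, at most eight do not, and all weigh at most $|E|/2$.

A group $Q$ and its parent form a tree $T_Q$. A subtree of $T$ is determined by its intersections with $S$ and with the $T_Q$, and each of the latter is empty or a subtree. So some group satisfies
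$$\kappa\le2^8\bigl(2c(T_Q)\bigr)^{15}.\tag{3.7}$$

The graph $G-Q$ has at least $|E|/2$ edges, and each of its components meets $S$. One component $H$ therefore has at least $|E|/16$ edges. If $H$ contains the parent of $Q$, call that vertex $\rho$ and put $B_1=T_Q$. Otherwise choose $\rho\in H$ adjacent to $Q$, and attach it to $T_Q$ to form $B_1$. In both cases the tree $B_1$ meets $H$ only in $\rho$.

**Step 5: the lower bound.** Remove a leaf $l\ne\rho$ from $B_1$ to obtain $B$, and let $m$ count the subtrees of $B$ containing $\rho$. Any subtree of $B$ is determined by its vertex nearest to $\rho$, together with its union with the path from that vertex to $\rho$. Since $B$ has at most $m$ vertices, $c(B)\le m^2$. Thus
$$c(T_Q)\le 2c(B)+1\le3m^2.$$
By (3.6) and (3.7), $c\le C_0m^{450}$ for an absolute constant $C_0$.

Since $c\ge N$, there is an absolute $N_0$ such that, for $N\ge N_0$, the tree $B$ has at least six vertices and $m-1\ge c^{1/500}$. Proposition 3.5 then gives $\delta(G)\ge c^{|E|/8000}$. The finitely many graphs with $3\le N<N_0$ have $\delta(G)\ge5$, by Lemma 3.2 and Theorem 4.2. Decreasing $\gamma$ covers them. ∎

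For some common patterns the theorem reads as follows.

| Kernel | Order of $\log\delta(G)$ |
|---|---|
| tridiagonal | $N\log N$ |
| arrowhead ($G$ a star) | $N^2$ |
| banded, with bandwidth $2\le w<N$ | $wN^2$ |
| unrestricted | $N^3$ |

### 3.3 The estimate from a single sample

The absence of a general formula leaves open that each sample has a formula of its own. This fails for most samples.

**Theorem 3.7.** *Let $G$ be connected and $L^\star\in\mathcal S_G^{++}$ irreducible. With probability tending to one as $n\to\infty$, the entries of $\hat L_n$ have no formula over $\mathbb Q$ of degree less than $\delta(G)$.*

*Proof.* **Step 1.** Let $r=2^N$ and let $u=n\hat p\in\mathbb Z^r$ be the vector of counts. By homogeneity we may use exponents $s(u)$ that are linear in $u$, with $s_0=\sum u_J$. The covering is defined over $\mathbb Q$, and $U$ can be taken defined over $\mathbb Q$ and stable under scaling. Its Galois group $\Gamma_{\mathbb Q}$ over the field of rational functions of $u$ with rational coefficients contains $\Gamma(G)$.

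Let $\mathcal T\subset\mathbb Q^r$ be the set where $s(u)\notin U$ or the Galois group of the fibre is smaller than $\Gamma_{\mathbb Q}$. It is stable under scaling. By Hilbert's specialization theorem it is a thin set [Se, §9.2].

With probability tending to one, Lemma 3.1 applies to $\hat p$. If also $u\notin\mathcal T$, the coordinates $(t,x)$ of $\hat L_n$ form a point of a fibre on which $\Gamma_{\mathbb Q}$ acts transitively. Their normal closure then has group $\Gamma_{\mathbb Q}$, and $\delta(\Gamma_{\mathbb Q})\ge\delta(G)$. It remains to show that $\mathbb P(u\in\mathcal T)\to0$.

**Step 2.** For a thin set there are $\theta<1$ and a set $\Pi$ of primes of positive density such that, for $\ell\in\Pi$, the reduction of $\mathcal T\cap\mathbb Z^r$ modulo $\ell$ has at most $\theta\ell^r$ elements [Se, §13.2].

Our reduction is stable under nonzero scalars. So for $\ell\nmid n$ it occupies a proportion at most $\theta\ell/(\ell-1)$ of the hyperplane $\sum u_J=n$. After discarding small primes, this proportion is at most some $\theta'<1$.

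**Step 3.** Fix $k$, and let $q$ be the product of the $k$ smallest primes of $\Pi$ not dividing $n$. Since $n$ has at most $\log_2n$ prime factors, $q=O((\log n)^{2k})$.

The vector $u$ is a sum of $n$ independent random basis vectors, and every basis vector has positive probability. A character of $(\mathbb Z/q)^r$ that is nontrivial on $\{\sum u_J=0\}$ therefore has expectation at $u$ of modulus at most $e^{-an/q^2}$, with $a>0$ depending only on $p^\star$. So $u\bmod q$ is within total variation $q^re^{-an/q^2}=o(1)$ of the uniform law on $\{\sum u_J=n\}$.

The Chinese remainder theorem gives $\limsup_n\mathbb P(u\in\mathcal T)\le(\theta')^k$. Let $k\to\infty$. ∎

## 4 Tridiagonal kernel

Let $P_N$ be the path $1-2-\cdots-N$. This section uses only Section 2 and the material preceding Section 3.1.

**Theorem 4.1.** *As formal power series,*
$$1-\sum_{N\ge1}\mu(P_N)z^N=\Bigl(1+\sum_{k\ge1}2^{k-1}(k-1)!\,z^k\Bigr)^{-1}.$$
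*In particular, $\mu(P_1),\dots,\mu(P_6)$ are $1,1,5,33,285,3017$.*

*Proof.* **Step 1.** The functions in (3.1) are polynomials in the $t_i$ and $\omega_j=x_{j,j+1}^2$. Let $Y_N\subset\mathbb C^{2N-1}$ be the set where none of them vanishes. They include $t_i$ and $1-\omega_j$, so they embed $Y_N$ as a closed subvariety of a torus. For generic exponents every critical point has all $\omega_j\neq0$, and corresponds to one orbit of sign changes. Theorem 2.2 gives $\mu(P_N)=-\chi(Y_N)$.

Let $Y_k^\circ\subset Y_k$ be the part where all $\omega_j\ne0$. Setting some $\omega_j$ to zero splits the kernel into blocks, over which all minors and $\Delta$ factor. Hence
$$\chi(Y_N)=\sum_{k_1+\dots+k_h=N}\ \prod_{i=1}^h\chi(Y^\circ_{k_i}),$$
where the sum runs over compositions of $N$. It suffices to prove
$$\chi(Y_k^\circ)=-2^{k-1}(k-1)!.\tag{4.1}$$
We do so by projecting to $\omega$.

**Step 2: the base.** Let $g_j(z)=1-\omega_j/z$, a bijection from $\mathbb C^*$ to $\mathbb C\setminus\{1\}$. Put
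$$A_j=\{M_{[i,j]}/M_{[i,j-1]}:1\le i\le j\}.$$
The recurrence $M_{[i,j+1]}=M_{[i,j]}-\omega_jM_{[i,j-1]}$ gives
$$A_1=\{1\},\qquad A_{j+1}=g_j(A_j)\cup\{1\}.$$
If $A_j$ consists of $j$ nonzero numbers, then $A_{j+1}$ has $j+1$ elements, all nonzero exactly when $\omega_j\notin A_j$. So, given the earlier coordinates, $\omega_j$ ranges over $\mathbb C^*$ minus $j$ points. The base has Euler characteristic $(-1)^{k-1}(k-1)!$.

**Step 3: the fibre.** Fix $\omega$ in the base and put $\tau_i=1/t_i$. Let $\pi_j\in\mathbb C\cup\{\infty\}$ be the ratio of the $j$th to the $(j-1)$th leading principal minor of $W+\operatorname{diag}\tau$. Consecutive minors cannot both vanish, because all $\omega_j\ne0$. We have
$$\pi_1=1+\tau_1,\qquad \pi_{j+1}=g_j(\pi_j)+\tau_{j+1},$$
and $\Delta=0$ exactly when $\pi_k=0$.

Put $F_j(z)=\chi\{\tau\in(\mathbb C^*)^j:\pi_j=z\}$. For finite $z$, the equation $\pi_{j+1}=z$ has one solution $\tau_{j+1}\in\mathbb C^*$ if $\pi_j\notin\{0,g_j^{-1}(z)\}$, and none otherwise. Since a torus has Euler characteristic zero,
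$$F_{j+1}(z)=-F_j(0)-F_j(g_j^{-1}(z)).$$
Now $F_1=1$ on $\mathbb C\setminus A_1$, and $0\notin A_j$. By induction, $F_j=(-2)^{j-1}$ on $\mathbb C\setminus A_j$.

Every fibre therefore has Euler characteristic $-F_k(0)=-(-2)^{k-1}$. For a morphism of complex varieties whose fibres all have the same Euler characteristic, $\chi$ is multiplicative. This proves (4.1). ∎

**Theorem 4.2.** *The group $\Gamma(P_3)$ acts on the five orbits of critical points as $\mathfrak A_5$ or $\mathfrak S_5$. Hence $\delta(P_3)=5$.*

*Proof.* The action is transitive and its kernel is a $2$-group. The other transitive subgroups of $\mathfrak S_5$ have orders $5$, $10$ and $20$. So it suffices to show that $3$ divides $|\Gamma(P_3)|$.

Take exponents invariant under reversal of the path, that is, $s_1=s_3$ and $s_{12}=s_{23}$. Restrict (3.1) to
$$t_1=t_3=a,\qquad t_2=b,\qquad x_{12}=x_{23}=x.$$
Put $h=a(1-2x^2)$ and $b'=b(1+h)/(1+a)$. Then
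$$M_{12}=M_{23}=\frac{a+h}{2a},\qquad M_{123}=\frac ha,\qquad\Delta=(1+a)^2(1+b').$$
Up to a constant, the restricted function is
$$\begin{aligned}
&\bigl[s_2\log b'-s_0\log(1+b')\bigr]+(2s_1-2s_{12}-s_{123})\log a+s_{123}\log h\\
&\qquad+2s_{12}\log(a+h)+(s_2-2s_0)\log(1+a)-s_2\log(1+h).
\end{aligned}$$
The bracket has one critical point. The other five exponents are linearly independent, and the complement of the five corresponding lines in the $(a,h)$-plane is
$$(\mathbb C\setminus\{0,-1\})^2\setminus\{a+h=0\}.$$
Its Euler characteristic is $1-(-2)=3$. By Theorem 2.2 there are three critical points $(a,h)$, and generically they have $a\ne h$. Thus the restricted family gives a connected covering with six sheets $(a,b,\pm x)$.

By the reversal symmetry, these points are also critical for (3.1) in all five variables. The full Hessian determinant does not vanish identically on the irreducible variety $\mathcal L$ of the restricted family. Indeed, by Lemma 3.1 it is nonzero at an irreducible reversal-invariant $L^\star$ with data $p^\star$.

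Lemma 2.3, with no dependence on $\varepsilon$, now shows that a transitive group of degree six is a section of $\Gamma(P_3)$. Hence $3$ divides $|\Gamma(P_3)|$. ∎

## 5 Conclusion

The block formula of Hu and Shi, together with the one by one case, accounts for every zero pattern whose maximum likelihood estimator can be written in radicals. A three by three tridiagonal kernel already requires a quintic. In general, the logarithm of the required degree has order $|E|\log c(G)$. The frequency estimator discussed in [HS] uses only square roots. By Theorem 3.7, for an irreducible kernel with $N\ge3$ it differs from the maximum likelihood estimator with probability tending to one, however its signs are chosen. These results concern exact expressions and do not limit numerical approximation.

We leave two questions open. The first is whether $\delta(G)=\mu(G)$ for every connected graph, as holds for $P_3$. The second is whether $N^{-3}\log_2\delta(K_N)$ converges. Theorem 3.6 places all its limit points between $2/27$ and $1/2$.

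## References

[A+] D. Agostini, T. Brysiewicz, C. Fevola, L. Kühne, B. Sturmfels, S. Telen. Likelihood degenerations. *Adv. Math.* 414 (2023), 108863.

[BMRU] V.-E. Brunel, A. Moitra, P. Rigollet, J. Urschel. Maximum likelihood estimation of determinantal point processes. arXiv:1701.06501.

[Ca] P. J. Cameron. Finite permutation groups and finite simple groups. *Bull. London Math. Soc.* 13 (1981), 1–22.

[Du] T. Duff. A Galois-theoretic complexity measure for solving systems of algebraic equations. arXiv:2503.17884.

[Es] A. Esterov. Galois theory for general systems of polynomial equations. arXiv:1801.08260.

[Fr] H. Friedman. Likelihood geometry of the squared Grassmannian. arXiv:2409.03730.

[FSZ] H. Friedman, B. Sturmfels, M. Zubkov. Likelihood geometry of determinantal point processes. arXiv:2307.13486.

[GJWX] E. Grigorescu, B. Juba, K. Wimmer, N. Xie. Hardness of maximum likelihood learning of DPPs. *PMLR* 178 (2022), 3800–3819.

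[Ha] J. Harris. Galois groups of enumerative problems. *Duke Math. J.* 46 (1979), 685–724.

[HRS] J. D. Hauenstein, J. I. Rodriguez, F. Sottile. Numerical computation of Galois groups. arXiv:1605.07806.

[HS] Y. Hu, H. Shi. Asymptotic properties of maximum likelihood estimators for determinantal point processes. arXiv:2307.00733.

[Huh] J. Huh. The maximum likelihood degree of a very affine variety. *Compos. Math.* 149 (2013), 1245–1266.

[HuSt] J. Huh, B. Sturmfels. Likelihood geometry. arXiv:1305.7462.

[Kh] A. Khovanskii. *Topological Galois Theory*. Springer, 2014.

[KT] A. Kulesza, B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.* 5 (2012), 123–286.

[Ku] A. Kulesza. *Learning with Determinantal Point Processes*. PhD thesis, University of Pennsylvania, 2012.

[KW] D. J. Kleitman, D. B. West. Spanning trees with many leaves. *SIAM J. Discrete Math.* 4 (1991), 99–106.

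[Ma] O. Macchi. The coincidence approach to stochastic point processes. *Adv. Appl. Probab.* 7 (1975), 83–122.

[Se] J.-P. Serre. *Lectures on the Mordell–Weil Theorem*. Third edition, Vieweg, 1997.
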